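# Sinkhorn Descent at a Regularization-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Sinkhorn Descent (SD), the functional gradient method of Shen, Wang, Ribeiro and Hassani for the Sinkhorn barycenter problem. Their $O(1/T)$ stationarity bound carries a factor $\sqrt d\,e^{3M_c/\gamma}/\gamma$, where $d$ is the dimension, $\gamma$ the entropic regularization and $M_c$ a bound on the cost. They left the removal of the exponential open. For translation-invariant costs we remove all dependence on $\gamma$ and $d$, without changing the algorithm. With the quadratic cost and a kernel valued in $[0,1]$, the step size $1/2$ works on every instance, and within $T$ iterations the kernelized discrepancy is at most $4/T$ times the initial objective. Both the step size and the rate are optimal up to absolute constants. For general smooth costs and $N$ particles we lose a factor $\log N$ in the step size, and show that this loss is necessary. The same analysis covers descent without a kernel and gives a mean-field estimate with a growth constant linear in $1/\gamma$.

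## 1 Introduction

A Sinkhorn barycenter summarizes several probability measures by minimizing their average Sinkhorn divergence. Shen et al. [1] proposed to compute it by pushing an initial measure along vector fields from a reproducing kernel Hilbert space (RKHS). Their method, SD, needs neither a grid nor the global nonconvex subproblem of the Frank–Wolfe method [2].

They measure stationarity by the Kernelized Sinkhorn Barycenter Discrepancy (KSBD). Their main theorem bounds the smallest KSBD over $T$ iterations by $2\mathcal S_\gamma(\alpha^0)/(\eta T)$, where $\mathcal S_\gamma(\alpha^0)$ is the initial objective. The step size must satisfy, in particular,
$$
\eta\le \frac{\gamma\,e^{-3M_c/\gamma}}{16\sqrt d\,G_c^2D_k}. \tag{1}
$$
Here $G_c$ is the Lipschitz constant of the cost and $D_k$ bounds the kernel. The guarantee thus needs exponentially many iterations for small $\gamma$, the regime in which the divergence approximates optimal transport. A footnote to their descent lemma proposes removing this factor as future work.

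Later results that bear on the question fall into three groups.

(i) *Smoothness in Wasserstein space.* Carlier, Chizat and Laborde [3] prove displacement smoothness of entropic transport at fixed regularization. For the quadratic cost and bounded supports, Divol, Niles-Weed and Pooladian [4] prove stability of entropic maps with a sharp constant of order $1/\gamma$; see also [5]. Such estimates support steps of order $\gamma$, and a general Wasserstein smoothness bound cannot support more (Proposition 5.2).

(ii) *The Hessian on the diagonal.* Lavenant et al. [6] compute the Hessian of the Sinkhorn divergence where its two arguments coincide. Mordant and Xu [7] and Xu [8] control it as $\gamma\to0$, for a fixed discrete measure and a fixed regular density respectively. Their constants depend on that measure.

(iii) *Gradient flows.* The unkernelized flow toward a single target is studied in [9, 10, 11]. These works treat well-posedness, particle approximation, Gaussian data and long-time bias.

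To our knowledge, none of these results gives a descent guarantee uniform in $\gamma$. We obtain one by bounding the curvature of the objective only from above, and only along RKHS directions. Our contributions are as follows.

- For translation-invariant costs, SD converges with a step size and a rate constant independent of $\gamma$, of $d$ and of the measures. For general smooth costs and $N$ particles, the same holds up to a factor $\log N$ (Theorem 4.3).
- The growth constant in the mean-field estimate, exponential in $1/\gamma$ in [1], becomes linear in $1/\gamma$ and free of $d$ when distances are measured in $W_2$ (Theorem 4.4).
- For $N$ equally weighted particles, the kernel can be dropped at the price of a factor $\log N$. This controls a stronger discrepancy (Theorem 4.5).
- Explicit instances show that the rate and the step size are optimal in order, and that both factors $\log N$ in the step size are necessary (Section 5).

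Like the main theorem of [1], these results concern stationarity and count iterations. We do not claim global optimality, and the cost of computing the potentials in one iteration still depends on $\gamma$.

**Notations.** $\mathcal P$ is the set of compactly supported probability measures on $\mathbb R^d$, and $W_2$ is the quadratic Wasserstein distance. We write $\mathcal I$ for the identity map and $\sharp$ for push-forward. The RKHS $\mathcal H$ has kernel $k$, with $k_x=k(x,\cdot)$. For $\psi\in\mathcal H^d$ we set $\|\psi\|_{\mathcal H^d}^2=\sum_j\|\psi_j\|_{\mathcal H}^2$. For a random vector, $\|V\|_2^2=\mathbb E\|V\|^2$.

### 1.1 Related Work on Descent Lemmas and Self-Transport

Bounding a Wasserstein Hessian only along RKHS directions is an idea from the analysis of Stein variational gradient descent by Korba et al. [12]. Writing the self-transport plan through a measure of unit norm for the Gibbs kernel goes back to Feydy et al. [13].

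The closest predecessor of our key estimate is Feng's bound $\int\|x-y\|^2d\pi\le\gamma d$ for the quadratic self-transport plan [11, Proposition 5.2]. Lemma 4.1(a) strengthens this trace bound to a sub-Gaussian bound in every direction, for all translation-invariant costs under our assumptions. The directional form is what removes $d$. Case (c) of that lemma uses the Fourier monotonicity in Feng's proof. Our $\log N$ bounds start from an identity for discrete self-transport that also appears in [7, Proposition 3.1].

## 2 Sinkhorn Barycenter

For $\alpha,\beta\in\mathcal P$ and $\gamma>0$, let
$$
\mathrm{OT}_\gamma(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\int c\,d\pi+\gamma\,\mathrm{KL}(\pi\,\|\,\alpha\otimes\beta),
$$
where $\Pi(\alpha,\beta)$ is the set of couplings. The Sinkhorn divergence is
$$
\mathbb S_\gamma(\alpha,\beta)=\mathrm{OT}_\gamma(\alpha,\beta)-\tfrac12\mathrm{OT}_\gamma(\alpha,\alpha)-\tfrac12\mathrm{OT}_\gamma(\beta,\beta).
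$$
Given $\beta_1,\dots,\beta_n\in\mathcal P$, the barycenter objective is $\mathcal S_\gamma(\alpha)=\frac1n\sum_i\mathbb S_\gamma(\alpha,\beta_i)$.

**The Sinkhorn potentials.** We use the following standard facts for a symmetric $C^1$ cost [13, 14]. The dual problem is
$$
\mathrm{OT}_\gamma(\alpha,\beta)=\max_{f,g}\int f\,d\alpha+\int g\,d\beta-\gamma\iint\big(e^{(f(x)+g(y)-c(x,y))/\gamma}-1\big)\,d\alpha\,d\beta .
$$
It has continuous maximizers $f_{\alpha,\beta},g_{\alpha,\beta}$, unique on the supports up to opposite constant shifts. With $h_{\alpha,\beta}(x,y)=e^{(f_{\alpha,\beta}(x)+g_{\alpha,\beta}(y)-c(x,y))/\gamma}$, they are characterized by
$$
\int h_{\alpha,\beta}(x,y)\,d\beta(y)=1,\qquad \int h_{\alpha,\beta}(x,y)\,d\alpha(x)=1 \tag{2}
$$
on the supports. These equations also extend them to $\mathbb R^d$. The optimal plan is $\pi_{\alpha,\beta}=h_{\alpha,\beta}\,\alpha\otimes\beta$, and the optimal value is $\int f_{\alpha,\beta}\,d\alpha+\int g_{\alpha,\beta}\,d\beta$. When $\alpha=\beta$ we choose $f_{\alpha,\alpha}=g_{\alpha,\alpha}$. Differentiating (2) gives
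$$
\nabla f_{\alpha,\beta}(x)=\int\nabla_1c(x,y)\,h_{\alpha,\beta}(x,y)\,d\beta(y). \tag{3}
$$

## 3 Methodology

**The algorithm.** Following [1], define
$$
\xi_\alpha=\frac1n\sum_{i=1}^n\nabla f_{\alpha,\beta_i}-\nabla f_{\alpha,\alpha},\qquad
D\mathcal S_\alpha[0]=\int\xi_\alpha(x)\,k_x\,d\alpha(x)\in\mathcal H^d .
$$
The reproducing property gives $\langle D\mathcal S_\alpha[0],\psi\rangle_{\mathcal H^d}=\int\langle\xi_\alpha,\psi\rangle\,d\alpha$. Starting from $\alpha^0\in\mathcal P$, the SD iteration and its discrepancy are
$$
\alpha^{t+1}=\big(\mathcal I-\eta\,D\mathcal S_{\alpha^t}[0]\big)_\sharp\alpha^t,\qquad
\mathrm{KSBD}(\alpha)=\|D\mathcal S_\alpha[0]\|_{\mathcal H^d}^2 .
$$

**One-sided curvature.** The exponential in (1) comes from estimating how the potentials change in one step. A descent lemma does not require this. Each term $\mathrm{OT}_\gamma(\alpha,\beta_i)$ is a minimum over plans, so moving the current plan along with the particles bounds it from above, at no cost in $\gamma$.

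The difficulty lies in the term $-\frac12\mathrm{OT}_\gamma(\alpha,\alpha)$, whose curvature contains a variance divided by $\gamma$. Along an RKHS direction, this variance is controlled by the operator norm of
$$
\Sigma_\alpha=\int\nabla_1c(x,y)\,\nabla_1c(x,y)^\top\,d\pi_{\alpha,\alpha}(x,y).
$$
For translation-invariant costs we show that $\Sigma_\alpha$ is of order $\gamma$ for every $\alpha$. The two powers of $\gamma$ then cancel.

## 4 Analysis

The following assumptions hold throughout.

**Assumption 1.** The cost $c:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ is symmetric and $C^1$, vanishes on the diagonal, and satisfies
$$
\|\nabla_1c(x,y)-\nabla_1c(x',y')\|\le L_c\big(\|x-x'\|+\|y-y'\|\big).
$$
The Gibbs kernel $K=e^{-c/\gamma}$ is positive semidefinite.

**Assumption 2.** The kernel $k$ is continuous and $0\le k\le D_k$.

Examples with $L_c=1$, valid for every $\gamma$, are $r^2/2$, $\sqrt{1+r^2}-1$, $\frac12\log(1+r^2)$ and $1-e^{-r^2/2}$, where $r=\|x-y\|$.

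**Remark (comparison of hypotheses).** Positivity of $K$ is the standard hypothesis behind the nonnegativity and convexity of $\mathbb S_\gamma$ [13], both of which are used in [1]. That paper confines the iterates to a compact set by making the cost infinite outside it, whereas we define the cost on all of $\mathbb R^d$.

The Lipschitz condition on $\nabla_1c$ is stated in [1] in the variable $x$ only. The condition in $y$ then follows if $c$ is translation invariant. It also follows if $K$ is positive semidefinite for every $\gamma$. Indeed, Schoenberg's theorem [15] then gives $c(x,y)=\frac12\|\phi(x)-\phi(y)\|^2$ for a Hilbert-valued map $\phi$. This map is $\sqrt{L_c}$-Lipschitz, so mixed second differences of $c$ are bounded by $L_c\|x-x'\|\|y-y'\|$. For other costs, the condition in $y$ is an additional hypothesis.

### 4.1 Finite Time Convergence Analysis

We treat four cases, any one of which suffices.

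| Case | Hypothesis | $\Theta$ | $\kappa$ |
|---|---|---|---|
| (a) | $c(x,y)=w(x-y)$ | $1$ | $3$, or $2$ if $w$ is convex |
| (b) | The moving measure has at most $N$ support points | $2\log N$ | $3+2\Theta$ |
| (c) | $c(x,y)\ge\frac m2\lVert x-y\rVert^2$ for some $m>0$ | $2d\log(2L_c/m)$ | $3+2\Theta$ |
| (d) | The moving measure stays in a convex set $\mathcal X$, and $\lVert\nabla_1c\rVert\le G_c$ on $\mathcal X^2$ | $G_c^2/(\gamma L_c)$ | $3+2\Theta$ |

Push-forwards preserve (b), so it only has to be checked for $\alpha^0$. It therefore covers every particle implementation of SD. Case (d) corresponds to the Lipschitz setting of [1].

**Lemma 4.1 (Self-Transport).** In each case, $\Sigma_\alpha\preceq\gamma L_c\Theta\,I_d$. In case (a), every $\alpha\in\mathcal P$ and $\lambda\in\mathbb R^d$ moreover satisfy
$$
\int e^{\langle\lambda,\nabla w(x-y)\rangle}\,d\pi_{\alpha,\alpha}(x,y)\le e^{\gamma L_c\|\lambda\|^2/2}. \tag{4}
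$$

The proof is in Appendix B.1. It leads to a quadratic upper bound that holds for displacements of any size, proved in Appendix B.2.

**Lemma 4.2 (Sufficient Descent).** Let $\alpha\in\mathcal P$ and $\psi\in\mathcal H^d$. Suppose that one of (a)–(d) holds for both $\alpha$ and $(\mathcal I+\psi)_\sharp\alpha$. Then
$$
\mathcal S_\gamma\big((\mathcal I+\psi)_\sharp\alpha\big)\le\mathcal S_\gamma(\alpha)+\langle D\mathcal S_\alpha[0],\psi\rangle_{\mathcal H^d}+\frac{\kappa L_cD_k}{2}\|\psi\|_{\mathcal H^d}^2 .
$$

**Theorem 4.3 (Convergence).** In any of the cases (a)–(d), run SD with $0<\eta\le1/(\kappa L_cD_k)$. Then the objective is nonincreasing and
$$
\sum_{t\ge0}\mathrm{KSBD}(\alpha^t)\le\frac{2\,\mathcal S_\gamma(\alpha^0)}{\eta}.
$$
In particular $\mathrm{KSBD}(\alpha^t)\to0$, and the step $\eta=1/(\kappa L_cD_k)$ gives
$$
\min_{0\le t<T}\mathrm{KSBD}(\alpha^t)\le\frac{2\kappa L_cD_k\,\mathcal S_\gamma(\alpha^0)}{T}. \tag{5}
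$$

*Proof.* Lemma 4.2 with $\psi=-\eta D\mathcal S_{\alpha^t}[0]$ gives
$$
\mathcal S_\gamma(\alpha^{t+1})\le\mathcal S_\gamma(\alpha^t)-\tfrac\eta2\mathrm{KSBD}(\alpha^t).
$$
Sum over $t$ and use $\mathcal S_\gamma\ge0$ (Appendix A). ∎

The initial value hides no dependence on $\gamma$, because product couplings give $\mathcal S_\gamma(\alpha^0)\le\frac1n\sum_i\iint c\,d\alpha^0d\beta_i$. Suppose that $c\le M_c$ on the supports of $\alpha^0$ and the $\beta_i$. In case (a), SD then reaches $\mathrm{KSBD}\le\varepsilon$ within $\lceil6L_cD_kM_c/\varepsilon\rceil$ iterations, for every $\gamma$ and $d$. Cases (b) and (c) are also free of $\gamma$. Even case (d) removes the factor $\sqrt d\,e^{3M_c/\gamma}$ from (1).

**Remark (inexact potentials).** Suppose that step $t$ uses $D\mathcal S_{\alpha^t}[0]+e_t$ with $e_t\in\mathcal H^d$. Lemma 4.2 bounds the change in the objective by $-\frac\eta2\mathrm{KSBD}(\alpha^t)+\frac\eta2\|e_t\|_{\mathcal H^d}^2$. Hence (5) holds with the extra term $\frac1T\sum_{t<T}\|e_t\|_{\mathcal H^d}^2$.

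### 4.2 Mean Field Limit Analysis

Shen et al. compare two runs of SD in the bounded Lipschitz metric. Their growth constant involves both $d$ and $e^{6M_c/\gamma}$. Neither factor is needed in $W_2$.

**Theorem 4.4 (Mean Field Limit).** Let $k$ be $G_k$-Lipschitz in each argument, and let $(\alpha^t)$ and $(\tilde\alpha^t)$ be two runs of SD with the same step size. Suppose that these measures and the $\beta_i$ are supported in a convex set $\mathcal X$, with $\|\nabla_1c\|\le G_c$ on $\mathcal X^2$. Then
$$
W_2(\alpha^t,\tilde\alpha^t)\le(1+\eta C)^t\,W_2(\alpha^0,\tilde\alpha^0),\qquad C=3D_k\Big(L_c+\frac{G_c^2}{\gamma}\Big)+4G_cG_k .
$$

The proof, in Appendix B.3, rests on a general-cost analogue of the stability bound of [4]. Taking $\tilde\alpha^0$ to be an empirical measure of $\alpha^0$ gives the large-$N$ limit at every finite time.

### 4.3 A Stronger Discrepancy Measure

The RKHS is introduced in [1] to control perturbations of the potentials. Since our argument avoids these perturbations, it also applies to plain particle descent:
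$$
x_j^{t+1}=x_j^t-\eta\,\xi_{\alpha^t}(x_j^t),\qquad\alpha^t=\frac1N\sum_{j=1}^N\delta_{x_j^t}. \tag{6}
$$
The natural discrepancy is now $\mathcal E(\alpha)=\int\|\xi_\alpha\|^2d\alpha$. It satisfies $\mathrm{KSBD}\le D_k\,\mathcal E$ for every admissible kernel.

**Theorem 4.5.** If $0<\eta\le1/\big((3+4\log N)L_c\big)$, then the objective is nonincreasing along (6), and
$$
\sum_{t\ge0}\mathcal E(\alpha^t)\le\frac{2\,\mathcal S_\gamma(\alpha^0)}{\eta}.
$$
For $c=\frac12\|x-y\|^2$, the particles moreover converge to a configuration with $\mathcal E=0$, and $\min_{t<T}\mathcal E(\alpha^t)=o(T^{-2})$ on each fixed instance.

The proof is in Appendix B.4. The $o(T^{-2})$ statement is asymptotic and is not claimed to be uniform over instances.

## 5 Worst-Case Examples

We test the bounds on instances that can be solved exactly. All have $n=1$, and the computations are in Appendix C.

**Translated point clouds.** Take $c=\frac12\|x-y\|^2$ and $k=e^{-\|x-y\|^2/2}$. Theorem 4.3 allows $\eta=1/2$ and gives the bound $4\mathcal S_\gamma(\alpha^0)/T$.

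**Proposition 5.1.** Fix this cost and kernel, and any $\gamma>0$.

(i) For every $\eta>2$, there is an instance on which $\mathcal S_\gamma(\alpha^t)\to\infty$.

(ii) For every $\eta>0$ and $T\ge1$, there is an instance with $\min_{t<T}\mathrm{KSBD}(\alpha^t)\ge\mathcal S_\gamma(\alpha^0)/(2eT)>0$.

Thus the step size is optimal within a factor $4$. The worst-case rate of SD, with the best constant step fixed in advance, is determined within a factor $8e$.

**Dilated simplices.** The logarithm appears if either the kernel or translation invariance is given up.

**Proposition 5.2.** Let $N\ge3$ and $\gamma=N/\big((N-1)\log(N-1)\big)$.

(i) For the quadratic cost and any $\eta>8/\log(N-1)$, one step of (6) increases the objective on some $N$-particle instance in the ball of radius $2$.

(ii) There are a cost on $\mathbb R$ and a Lipschitz kernel satisfying Assumptions 1 and 2, with $M_c,G_c,L_c,D_k$ bounded by absolute constants, such that the following holds. For any $\eta>16/\log(N-1)$, one step of SD increases the objective on some $N$-particle instance.

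Here $\gamma$ is of order $1/\log N$. Part (ii) therefore shows that the step sizes in both cases (b) and (d) have the right order.

## 6 Broader Impact

This work is theoretical. Its practical consequence is that a safe step size for particle SD can be fixed in advance and kept when the regularization is lowered.

## A Preliminaries on the Sinkhorn Potentials

For finite signed measures, write $\langle\mu,\nu\rangle_K=\iint K\,d\mu\,d\nu$. This form is positive semidefinite. With $\mu_\alpha=e^{f_{\alpha,\alpha}/\gamma}\alpha$, we have
$$
\pi_{\alpha,\alpha}=K\,\mu_\alpha\otimes\mu_\alpha,\qquad\langle\mu_\alpha,\mu_\alpha\rangle_K=1. \tag{7}
$$
As in [13], testing the dual problem with $(f_{\alpha,\alpha},f_{\beta,\beta})$ gives $\mathbb S_\gamma(\alpha,\beta)\ge\gamma(1-\langle\mu_\alpha,\mu_\beta\rangle_K)\ge0$.

Particles may collide during a step, so we represent measures by random vectors. Let $X,\tilde X$ be bounded random vectors on $(\Omega,P)$ with laws $\alpha,\tilde\alpha$. Let $Y,\tilde Y$ be bounded random vectors on $(\Omega',P')$ with laws $\beta,\tilde\beta$. On $\Omega\times\Omega'$, set
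$$
q=h_{\alpha,\beta}(X,Y),\qquad\tilde q=h_{\tilde\alpha,\tilde\beta}(\tilde X,\tilde Y),\qquad\Delta=c(\tilde X,\tilde Y)-c(X,Y).
$$
By (2), both $Q=q\,P\otimes P'$ and $\tilde Q=\tilde q\,P\otimes P'$ are couplings of $P$ and $P'$.

**Lemma A.1.** The increment $J=\mathrm{OT}_\gamma(\tilde\alpha,\tilde\beta)-\mathrm{OT}_\gamma(\alpha,\beta)$ satisfies
$$
-\gamma\log\mathbb E_Q\,e^{-\Delta/\gamma}\le J\le\mathbb E_Q\Delta .
$$

*Proof.* Let $U=f_{\tilde\alpha,\tilde\beta}(\tilde X)-f_{\alpha,\beta}(X)+g_{\tilde\alpha,\tilde\beta}(\tilde Y)-g_{\alpha,\beta}(Y)$. Then
$$
\gamma\log(\tilde q/q)=U-\Delta,\qquad\mathbb E_QU=\mathbb E_{\tilde Q}U=J. \tag{8}
$$
Jensen's inequality gives both
$$
1=\mathbb E_Qe^{(U-\Delta)/\gamma}\ge e^{(J-\mathbb E_Q\Delta)/\gamma}
\qquad\text{and}\qquad
\mathbb E_Qe^{-\Delta/\gamma}=\mathbb E_{\tilde Q}e^{-U/\gamma}\ge e^{-J/\gamma}.\qquad∎
$$

Write $F(X)=\mathcal S_\gamma(\mathrm{law}\,X)$, and let $V$ be another bounded random vector on $\Omega$. On $\Omega\times\Omega$, denote by $(X,V)$ and $(X',V')$ the values at the first and second coordinates. The coupling $Q_X=h_{\alpha,\alpha}(X,X')\,P\otimes P$ is symmetric, and under it $(X,X')$ has law $\pi_{\alpha,\alpha}$. Define
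$$
Z=\langle\nabla_1c(X,X'),V\rangle+\langle\nabla_1c(X',X),V'\rangle,\qquad
B(X,V)=\theta L_c\|V\|_2^2+\frac1{2\gamma}\mathbb E_{Q_X}Z^2 .
$$
Here $\theta=3$ in general. In case (a) we take $\theta=2$, or $\theta=1$ if $w$ is convex.

**Lemma A.2.** As $\tau\to0$ from either side,
$$
F(X+\tau V)\le F(X)+\tau\,\mathbb E\langle\xi_\alpha(X),V\rangle+\frac{\tau^2}2B(X,V)+o(\tau^2).
$$

*Proof.* Let $\alpha_\tau$ be the law of $X+\tau V$. The upper bound of Lemma A.1 with $\tilde Y=Y$, the smoothness of $c$, and (3) give
$$
\mathrm{OT}_\gamma(\alpha_\tau,\beta_i)-\mathrm{OT}_\gamma(\alpha,\beta_i)\le\tau\,\mathbb E\langle\nabla f_{\alpha,\beta_i}(X),V\rangle+\frac{\tau^2}2L_c\|V\|_2^2. \tag{9}
$$

For the self term, expectations are under $Q_X$. We have
$$
c(X+\tau V,X'+\tau V')-c(X,X')\ge\tau Z-\frac{\tau^2}2R,
$$
with the following choices of $R$.

- In general, $R=L_c(\|V\|+\|V'\|)^2$. Then $\mathbb ER\le4L_c\|V\|_2^2$.
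- In case (a), $R=L_c\|V-V'\|^2$. The kernel $h_{\alpha,\alpha}$ is positive semidefinite, so $\mathbb E\langle V,V'\rangle\ge0$. Then $\mathbb ER\le2L_c\|V\|_2^2$.
- In case (a) with $w$ convex, $R=0$.

In all three cases, $\frac12\mathbb ER\le(\theta-1)L_c\|V\|_2^2$. Since $Z$ and $R$ are bounded, the lower bound of Lemma A.1 yields
$$
\begin{aligned}
-\tfrac12\big[\mathrm{OT}_\gamma(\alpha_\tau,\alpha_\tau)-\mathrm{OT}_\gamma(\alpha,\alpha)\big]
&\le\frac\gamma2\log\mathbb E\,e^{(-\tau Z+\tau^2R/2)/\gamma}\\
&=-\frac\tau2\mathbb EZ+\frac{\tau^2}2\Big(\frac{\mathbb ER}2+\frac{\operatorname{Var}Z}{2\gamma}\Big)+O(|\tau|^3).
\end{aligned}
$$
By symmetry and (3), $\mathbb EZ=2\,\mathbb E\langle\nabla f_{\alpha,\alpha}(X),V\rangle$. Add the average of (9) over $i$ and use $\operatorname{Var}Z\le\mathbb EZ^2$. ∎

The remainder may depend on $\gamma$, but it disappears when we pass to a whole segment.

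**Lemma A.3.** If $B(X+sV,V)\le\Lambda$ for all $s\in[0,1]$, then
$$
F(X+V)\le F(X)+\mathbb E\langle\xi_\alpha(X),V\rangle+\Lambda/2 .
$$

*Proof.* Fix $\varepsilon>0$ and let $u(s)=F(X+sV)-(\Lambda+\varepsilon)s^2/2$. Lemma A.1 gives $|J|\le\|\Delta\|_\infty$, so $u$ is continuous. For $s\in(0,1)$, Lemma A.2 at $X+sV$ gives
$$
u(s+\tau)+u(s-\tau)-2u(s)\le-\varepsilon\tau^2+o(\tau^2).
$$
Hence $u$ minus its chord over $[0,1]$ has no interior minimum, and $u$ lies above that chord. By Lemma A.2 at $X$,
$$
u(1)-u(0)\le\limsup_{\tau\downarrow0}\frac{u(\tau)-u(0)}\tau\le\mathbb E\langle\xi_\alpha(X),V\rangle .
$$
Let $\varepsilon\to0$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Write $\mu=\mu_\alpha$ and $\pi=\pi_{\alpha,\alpha}$. Case (d) is immediate.

*Case (a).* Let $\mu^v$ be the translate of $\mu$ by $v\in\mathbb R^d$. Translation invariance and (7) give $\langle\mu^v,\mu^v\rangle_K=1$. By Cauchy–Schwarz,
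$$
\int e^{-[w(x-y+v)-w(x-y)]/\gamma}\,d\pi=\langle\mu^v,\mu\rangle_K\le1 .
$$
Insert $w(z+v)-w(z)\le\langle\nabla w(z),v\rangle+\frac{L_c}2\|v\|^2$ and take $v=-\gamma\lambda$. This proves (4).

Averaging (4) over $\pm\lambda$ and using $\cosh s\ge1+s^2/2$, we get
$$
1+\tfrac12\lambda^\top\Sigma_\alpha\lambda\le e^{\gamma L_c\|\lambda\|^2/2}.
$$
Letting $\lambda\to0$ along each ray gives $\Sigma_\alpha\preceq\gamma L_cI_d$.

*A bound for cases (b) and (c).* Nonnegativity and smoothness of $c$ give
$$
0\le c\big(x-\nabla_1c(x,y)/L_c,\,y\big)\le c(x,y)-\frac{\|\nabla_1c(x,y)\|^2}{2L_c}.
$$
Therefore
$$
\|\nabla_1c\|^2\le2L_c\,c,\qquad\text{and so}\qquad\operatorname{tr}\Sigma_\alpha\le2L_c\int c\,d\pi. \tag{10}
$$

*Case (b).* Let $\mu_j$ be the masses of the atoms of $\mu$. Since $K\ge0$ and $K(x,x)=1$, (7) gives $\sum_j\mu_j^2\le1$. Thus
$$
\int e^{c/\gamma}d\pi=\Big(\sum_j\mu_j\Big)^2\le N .
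$$
By Jensen's inequality, $\int c\,d\pi\le\gamma\log N$. Now apply (10).

*Case (c).* Both $c$ and $\nabla_1c$ vanish on the diagonal, so $c\le\frac{L_c}2\|x-y\|^2$ and $m\le L_c$. Let
$$
A(s)=\iint e^{-s\|x-y\|^2/2}d\mu\,d\mu=(2\pi s)^{-d/2}\int e^{-\|\zeta\|^2/(2s)}|\hat\mu(\zeta)|^2d\zeta .
$$
As observed in [11], this formula shows that $s^{d/2}A(s)$ is nondecreasing. Also $A(L_c/\gamma)\le1$ by (7). Hence
$$
\int e^{c/(2\gamma)}d\pi\le A\Big(\frac m{2\gamma}\Big)\le\Big(\frac{2L_c}m\Big)^{d/2}A\Big(\frac{L_c}\gamma\Big)\le\Big(\frac{2L_c}m\Big)^{d/2}.
$$
By Jensen's inequality, $\int c\,d\pi\le\gamma d\log(2L_c/m)$. Apply (10) again. ∎

### B.2 Proof of Lemma 4.2

Take $(\Omega,P)=(\operatorname{supp}\alpha,\alpha)$, $X(\omega)=\omega$ and $V(\omega)=\psi(\omega)$. Then $\|V\|_2^2\le D_k\|\psi\|_{\mathcal H^d}^2$.

Let $\Gamma$ be the $d\times d$ Gram matrix $\Gamma_{jl}=\langle\psi_j,\psi_l\rangle_{\mathcal H}$, so that $\Gamma\succeq0$ and $\operatorname{tr}\Gamma=\|\psi\|_{\mathcal H^d}^2$. For $v\in\mathbb R^d$, we have $\langle v,\psi(\omega)\rangle=\langle\sum_jv_j\psi_j,k_\omega\rangle_{\mathcal H}$. Assumption 2 gives $\|k_\omega\|_{\mathcal H}^2\le D_k$ and $\|k_\omega-k_{\omega'}\|_{\mathcal H}^2\le2D_k$. Thus, for all $v,\omega,\omega'$,
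$$
\langle v,\psi(\omega)\rangle^2\le D_k\,v^\top\Gamma v,\qquad
\langle v,\psi(\omega)-\psi(\omega')\rangle^2\le2D_k\,v^\top\Gamma v. \tag{11}
$$

Fix $s\in[0,1]$, put $X_s=X+sV$, and form $Z$ at $(X_s,V)$. The law $\alpha_s$ of $X_s$ satisfies the same case hypothesis as $\alpha$. Lemma 4.1 therefore gives
$$
\operatorname{tr}(\Gamma\Sigma_{\alpha_s})\le\gamma L_c\Theta\,\|\psi\|_{\mathcal H^d}^2 .
$$

In cases (b)–(d), symmetry of $Q_{X_s}$ and the first bound in (11) give
$$
\mathbb EZ^2\le4\,\mathbb E\langle\nabla_1c(X_s,X_s'),V\rangle^2\le4D_k\operatorname{tr}(\Gamma\Sigma_{\alpha_s}).
$$
Hence $B(X_s,V)\le(3+2\Theta)L_cD_k\|\psi\|_{\mathcal H^d}^2$.

In case (a), $\nabla w$ is odd, so $Z=\langle\nabla w(X_s-X_s'),V-V'\rangle$. The second bound in (11) gives $\mathbb EZ^2\le2D_k\operatorname{tr}(\Gamma\Sigma_{\alpha_s})$. Hence $B(X_s,V)\le(\theta+1)L_cD_k\|\psi\|_{\mathcal H^d}^2$.

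In every case, Lemma A.3 applies with $\Lambda=\kappa L_cD_k\|\psi\|_{\mathcal H^d}^2$. ∎

### B.3 Proof of Theorem 4.4

We use the notation of Lemma A.1, with all random vectors valued in $\mathcal X$. Set
$$
\rho=\|\tilde X-X\|_2+\|\tilde Y-Y\|_2,\qquad\bar q=\frac{q+\tilde q}2,\qquad\chi^2=\iint\frac{(\tilde q-q)^2}{\bar q},
$$
where double integrals are against $P\otimes P'$.

We have $|\Delta|\le G_c(\|\tilde X-X\|+\|\tilde Y-Y\|)$, and $\bar q$ is the density of a coupling. The inequality $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$, identity (8) and Cauchy–Schwarz give
$$
\gamma\chi^2\le\gamma\iint(\tilde q-q)\log\frac{\tilde q}q=\iint\Delta\,(q-\tilde q)\le G_c\,\rho\,\chi .
$$
So $\chi\le G_c\rho/\gamma$. By (3),
$$
\nabla f_{\tilde\alpha,\tilde\beta}(\tilde X)-\nabla f_{\alpha,\beta}(X)
=\int\big[\nabla_1c(\tilde X,\tilde Y)-\nabla_1c(X,Y)\big]\tilde q\,dP'+\int\nabla_1c(X,Y)(\tilde q-q)\,dP'.
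$$
The first term has $L^2(P)$ norm at most $L_c\rho$, by Jensen's inequality. The second has norm at most $G_c\chi$, by Cauchy–Schwarz and $\int\bar q\,dP'=1$. The total is at most $(L_c+G_c^2/\gamma)\rho$.

Now let $(X,\tilde X)$ be an optimal coupling of $\alpha=\alpha^t$ and $\tilde\alpha=\tilde\alpha^t$, and put $r=W_2(\alpha,\tilde\alpha)$. Each term involving a $\beta_i$ has $\rho=r$, and the self term has $\rho=2r$. Hence
$$
\|\xi_{\tilde\alpha}(\tilde X)-\xi_\alpha(X)\|_2\le3(L_c+G_c^2/\gamma)\,r .
$$
Recall that $D\mathcal S_\alpha[0](y)=\mathbb E[\xi_\alpha(X)k(X,y)]$, and that $\|\xi_\alpha\|\le2G_c$ on $\mathcal X$ by (3). It follows that
$$
\|D\mathcal S_{\tilde\alpha}[0](\tilde y)-D\mathcal S_\alpha[0](y)\|\le3D_k(L_c+G_c^2/\gamma)\,r+2G_cG_k\big(r+\|\tilde y-y\|\big).
$$
Evaluate this at $(y,\tilde y)=(X,\tilde X)$ and take $L^2$ norms. The two updated random vectors are then within $(1+\eta C)r$ in $L^2$. Induction on $t$ completes the proof. ∎

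### B.4 Proof of Theorem 4.5

*Descent.* Let $P$ be uniform on $\{1,\dots,N\}$, and let $X(j)=x_j$ be any configuration, possibly with repeated points. Put $q_{jl}=h_{\alpha,\alpha}(x_j,x_l)$. Then
$$
q_{jl}=\sqrt{q_{jj}q_{ll}}\;e^{-c(x_j,x_l)/\gamma},
$$
and $q_{jj}\le N$ because $\frac1N\sum_lq_{jl}=1$. So $\frac1N\sum_lq_{jl}e^{c(x_j,x_l)/\gamma}\le N$, and Jensen's inequality gives
$$
\frac1N\sum_lq_{jl}\,c(x_j,x_l)\le\gamma\log N\qquad\text{for every }j.
$$
Together with (10), this shows that every $V$ satisfies
$$
\mathbb EZ^2\le8L_c\,\mathbb E\big[\|V\|^2c(X,X')\big]\le8\gamma L_c\log N\,\|V\|_2^2 .
$$
Hence $B(X,V)\le(3+4\log N)L_c\|V\|_2^2$ for all $X$ and $V$. Lemma A.3 with $V=-\eta\,\xi_{\alpha^t}(X^t)$ yields
$$
F(X^{t+1})\le F(X^t)-\tfrac\eta2\,\mathcal E(\alpha^t). \tag{12}
$$
Summing over $t$ proves the first claim. From now on the cost is quadratic.

*Boundedness.* The diagonal plan gives $\mathrm{OT}_\gamma(\alpha^t,\alpha^t)\le\gamma\log N$. Therefore
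$$
n\,\mathcal S_\gamma(\alpha^0)\ge\mathbb S_\gamma(\alpha^t,\beta_1)\ge\tfrac12W_2^2(\alpha^t,\beta_1)-\tfrac\gamma2\log N-\tfrac12\mathrm{OT}_\gamma(\beta_1,\beta_1),
$$
and the configurations $X^t$ are bounded.

*Analyticity.* For $\alpha=\frac1N\sum_j\delta_{x_j}$, the value $\mathrm{OT}_\gamma(\alpha,\beta)$ is the maximum of
$$
-\gamma\int\log\Big(\frac1N\sum_je^{(f_j-c(x_j,y))/\gamma}\Big)d\beta(y)
$$
over the hyperplane $\sum_jf_j=0$. Indeed, this function is concave in $f$, and by (2) the centered values of the potential form a critical point.

Since $\beta$ has compact support, the function is real analytic in $(f,x)$. Its Hessian in $f$ is $-\gamma^{-1}\int(\operatorname{diag}p-pp^\top)\,d\beta$, where $p(y)$ is a probability vector with positive entries. This is negative definite on the hyperplane. By the analytic implicit function theorem, the maximum is analytic in $x$. The same argument applies when $\beta=\frac1N\sum_l\delta_{x_l}$ varies with $x$. So $F$ is analytic, and Lemma A.2 identifies its gradient in $L^2(P)$ as $\xi_\alpha(X)$.

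*Convergence.* We follow the standard Łojasiewicz argument [16]. Let $F_\infty=\lim_tF(X^t)$, $a_t=F(X^t)-F_\infty$ and $b_t=\mathcal E(\alpha^t)^{1/2}$. If some $a_t$ vanishes, then (12) shows that the iteration has stopped. Assume that none does.

The Łojasiewicz inequality states that near any point $X^*$, an analytic function satisfies $|F-F(X^*)|^{1-\vartheta}\le C_0\|\nabla F\|$ for some $\vartheta\in(0,1)$ and $C_0>0$. The limit points of $(X^t)$ form a compact set on which $F=F_\infty$. A finite cover therefore gives $\vartheta$ and $C_0$ with $a_t^{1-\vartheta}\le C_0b_t$ for all large $t$. By concavity and (12),
$$
a_t^\vartheta-a_{t+1}^\vartheta\ge\vartheta a_t^{\vartheta-1}\,\frac\eta2b_t^2\ge\frac{\vartheta\eta}{2C_0}\,b_t .
$$
Thus $\sum_tb_t<\infty$. Since $\|X^{t+1}-X^t\|_2=\eta b_t$, the configurations converge, and the limit has $\mathcal E=0$. Finally,
$$
\min_{t<T}b_t\le\frac2T\sum_{t\ge\lfloor T/2\rfloor}b_t=o(1/T).\qquad∎
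$$

## C Proofs for Section 5

### C.1 Proof of Proposition 5.1

Let $\beta_1$ be uniform on the points $re_1,\dots,re_N$ of $\mathbb R^N$. At each of them,
$$
\int k(x,re_j)\,d\beta_1(x)=\sigma:=\frac{1+(N-1)e^{-r^2}}N .
$$
Every $\sigma\in(0,1]$ arises for suitable $N$ and $r$.

Let $\alpha$ be the translate of $\beta_1$ by $v$. Translating the first coordinate of a coupling in $\Pi(\beta_1,\beta_1)$ adds $\|v\|^2/2$ to its cost and preserves its relative entropy. So $\mathcal S_\gamma(\alpha)=\|v\|^2/2$, and both $\pi_{\alpha,\beta_1}$ and $\pi_{\alpha,\alpha}$ are translates of $\pi_{\beta_1,\beta_1}$. By (3), $\xi_\alpha=v$ on the support of $\alpha$.

SD therefore maps $v$ to $(1-\eta\sigma)v$. Starting from $v\ne0$,
$$
\mathcal S_\gamma(\alpha^t)=(1-\eta\sigma)^{2t}\mathcal S_\gamma(\alpha^0),\qquad\mathrm{KSBD}(\alpha^t)=2\sigma\,\mathcal S_\gamma(\alpha^t).
$$
If $\eta>2$, the choice $\sigma=1$ proves both claims. If $\eta\le2$, take $\sigma=1/(4T)$. For $t<T$ we have $(1-\eta\sigma)^{2t}\ge(1-\frac1{2T})^{2T-1}\ge1/e$, which proves (ii). ∎

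### C.2 Proof of Proposition 5.2

Let $u_1,\dots,u_N\in\mathbb R^{N-1}$ be the unit vertices of a regular simplex. Then $\sum_ju_j=0$ and $\langle u_j,u_l\rangle=-1/(N-1)$ for $j\ne l$. Define
$$
\nu_r=\frac1N\sum_j\delta_{ru_j},\qquad\ell(z)=\gamma\log\Big(\frac1N\sum_le^{z\langle u_1,u_l\rangle/\gamma}\Big).
$$
For the quadratic cost, potentials that are constant on the supports solve (2). Hence
$$
\mathrm{OT}_\gamma(\nu_r,\nu_s)=\frac{r^2+s^2}2-\ell(rs),\qquad\nabla f_{\nu_r,\nu_s}(ru_j)=\big(r-s\,\ell'(rs)\big)u_j,
$$
where the second formula uses (3) and $\sum_lu_l=0$. With $\beta_1=\nu_1$, we obtain
$$
\Phi(r):=\mathcal S_\gamma(\nu_r)=\tfrac12\ell(r^2)+\tfrac12\ell(1)-\ell(r),\qquad\xi_{\nu_r}(ru_j)=\Phi'(r)\,u_j .
$$
Thus $\Phi(1)=\Phi'(1)=0$ and $\Phi''(1)=\ell'(1)+\ell''(1)$.

The numbers $\ell'(1)$ and $\gamma\ell''(1)$ are the mean and variance of $\langle u_1,u_l\rangle$ under weights proportional to $e^{\langle u_1,u_l\rangle/\gamma}$. For our choice of $\gamma$, the values $1$ and $-1/(N-1)$ each have probability $1/2$. So $\ell'(1)\ge0$, and
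$$
\Phi''(1)\ge\frac1{4\gamma}\Big(\frac N{N-1}\Big)^2\ge\frac{\log(N-1)}4 .
$$
For any $\eta'>8/\log(N-1)$, it follows that
$$
\lim_{r\to1}\frac{\Phi\big(r-\eta'\Phi'(r)\big)}{\Phi(r)}=\big(1-\eta'\Phi''(1)\big)^2>1. \tag{13}
$$

*Part (i).* Iteration (6) maps $\nu_r$ to $\nu_{r-\eta\Phi'(r)}$. By (13), this increases the objective for $r\ne1$ close enough to $1$.

*Part (ii).* Fix a smooth function $b$ supported in $(-1,1)$, with $b(s)=1+s$ for $|s|\le1/2$. On $\mathbb R$, set
$$
\phi(x)=\sum_{j=1}^Nb(x-2j)\,u_j,\qquad c(x,y)=\tfrac12\|\phi(x)-\phi(y)\|^2,\qquad k(x,y)=\tfrac12+\tfrac12(1-|x-y|)_+ .
$$
The summands of $\phi$ have disjoint supports, so $M_c$, $G_c$ and $L_c$ are bounded in terms of $b$ alone. The Gibbs kernel is a Gaussian kernel composed with $\phi$, and is therefore positive semidefinite. The kernel $k$ is positive semidefinite and Lipschitz, with $D_k=1$.

For $|r-1|<1/2$, let $\alpha_r$ be uniform on the points $2j+r-1$, and take $\beta_1=\alpha_1$. At these points $\phi=ru_j$ and $\phi'=u_j$. The cost matrices and the optimal plans are therefore those of the simplex. This gives $\mathcal S_\gamma(\alpha_r)=\Phi(r)$, and by (3), $\xi_{\alpha_r}=\Phi'(r)$ at every particle.

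One step of SD thus maps $r$ to $r-\eta\frac{N+1}{2N}\Phi'(r)$. If $\eta>16/\log(N-1)$, then (13) applies with $\eta'=\eta\frac{N+1}{2N}$. The objective increases for $r\ne1$ close enough to $1$. ∎
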